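# DUAL-AXIS PHASE UNWRAPPING OF COMPACTLY SUPPORTED WEAK-$L^2$ OBJECTS IS UNIQUE UP TO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Rytov approximation at wavenumber $\kappa$, an exit wave records the projection of a 3D object only modulo $2\pi/\kappa$. The resulting ambiguity of dual-axis tilting is determined exactly in the noiseless continuum model. The objects are compactly supported and belong to weak $L^2$, the borderline class in which ambiguities appear.

Take any two non-parallel tilt axes and any two continuous tilt ranges, however short. Two such objects have the same exit waves if and only if their difference is $2\pi/\kappa$ times a summable integer combination of inverse-square-root densities on ellipsoids whose sections perpendicular to either axis are circular.

A third tilt series, conical or about a new axis, eliminates all of these ellipsoids except the balls. The balls are invisible in every direction.

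## 1. INTRODUCTION

A thick specimen can shift the phase of an X-ray or electron wave by many cycles. Even a perfect reconstruction of the exit wave then gives the projection of the specimen only modulo $2\pi/\kappa$. Recovering the object from such data is the problem of 3D phase unwrapping.

Fannjiang [5, 6] reduces coded-aperture phase retrieval to this problem and studies it on a lattice. There a single tilt axis leaves a blind spot. Suitable richer schemes, including dual-axis tilting, leave only a defect at one voxel, which a bound on the variation between neighboring voxels excludes. In the continuum, Beckmann, Bhandari and Krahmer [2, Proposition 2.4] prove uniqueness for planar objects whose projections are continuous and vanish at infinity.

These results impose conditions under which the ambiguity disappears. We ask what the ambiguity is: *in the continuous forward model of [5], which objects are invisible to dual-axis tilting?*

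The closest earlier work is that of Ilmavirta and Paternain [9]. The function $\pi^{-1}(1-|\mathbf r|^2)^{-1/2}$ has integral one over every chord of the unit ball, and they point out that suitable combinations of such functions are transparent. They also prove that a smooth, bounded, strictly convex domain carrying a function with unit chord integrals is a ball. Their theorem concerns one domain and one prescribed nonzero value. An invisible object may have projections with infinitely many values of both signs, on unknown and irregular sets.

Our main result, Theorem 6.1, classifies the compactly supported invisible objects of a dual-axis scheme under a finite variation condition, which is automatic in weak $L^2$. They are sums of ellipsoidal versions of the function above, and the possible shapes form a one-parameter family. With a third tilt series only balls remain (Corollary 7.1). In particular, in three dimensions and in this class, the transparent objects of [9] and their summable series are the only ones.

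The preparatory results of Sections 3 and 4 are assembled from classical tools. They show that the jumps of the data in almost every plane perpendicular to a tilt axis envelop an algebraic curve. The new step is the rigidity produced by a second axis. Two planes, one from each family, share a line in real space, and the Hilbert transform along that line identifies residues on one curve with periods on the other. Moment conditions have been used to characterize ellipsoids by Boman [3], and monodromy is a standard tool for algebraically integrable bodies [1]. Our argument draws on both ideas.

Section 2 fixes the model and Section 3 gives examples. Sections 4 and 5 treat one and two families of planes, respectively. The classification is stated in Sections 6 and 7, and its limits are discussed in Section 8. The longer proofs are in the appendices.

## 2. FORWARD MODEL

Let $O$ be the space of compactly supported, complex-valued functions in $L^1(\mathbb R^3)$. The projection of $f\in O$ in a unit direction $\mathbf t$ is
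$$f_{\mathbf t}(\mathbf r)=\int_{\mathbb R}f(\mathbf r+\tau\mathbf t)\,d\tau,\qquad \mathbf r\in\mathbf t^\perp .$$
The data of a set $\mathcal T$ of directions are the exit waves $e^{i\kappa f_{\mathbf t}}$, $\mathbf t\in\mathcal T$. Objects with the same exit waves also have the same diffraction patterns behind every mask.

Two objects $f,g$ have the same data exactly when $h=\kappa(g-f)/2\pi$ satisfies
$$h_{\mathbf t}(\mathbf r)\in\mathbb Z\quad\text{for every }\mathbf t\in\mathcal T\text{ and a.e. }\mathbf r\in\mathbf t^\perp. \tag{1}$$
We call $h\in O$ satisfying (1) a *ghost* for $\mathcal T$. By the Fourier slice theorem and analyticity of the Fourier transform, an element of $O$ with infinitely many vanishing projections is zero. Ghosts for infinite $\mathcal T$ are therefore real.

A *single-axis scheme* is an arc of positive length on a great circle. A *dual-axis scheme* is a union $\mathcal T_1\cup\mathcal T_2$ of such arcs on two distinct great circles. The arcs need not meet.

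Let $\pm\mathbf e_3$ be the points where the full circles meet, and choose a unit vector $\mathbf e_i\perp\mathbf e_3$ on the $i$-th circle. We use the possibly oblique coordinates
$$\mathbf r=x\mathbf e_1+y\mathbf e_2+z\mathbf e_3$$
and call $\mathbf e_3$ vertical. The rays of $\mathcal T_1$ lie in the planes $y=\text{const}$, and the restrictions of $h$ to these planes are its *$y$-sections*. The *$x$-sections* correspond to $\mathcal T_2$. In each of these planes the two remaining coordinates are orthonormal.

## 3. GHOSTS OF FINITE VARIATION

Let $E=\{A(\mathbf r-\mathbf c)<r^2\}$ be an ellipsoid, where $A$ is a positive definite quadratic form. Define the *bubble*
$$b_E(\mathbf r)=\frac1{\pi\sqrt{r^2-A(\mathbf r-\mathbf c)}}\ \text{ on }E,\qquad b_E=0\ \text{ elsewhere}. \tag{2}$$
Since $\int_{-l}^l(l^2-\tau^2)^{-1/2}d\tau=\pi$, we have
$$(b_E)_{\mathbf t}=A(\mathbf t)^{-1/2}\,\mathbb 1_{S_E(\mathbf t)}, \tag{3}$$
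where $S_E(\mathbf t)$ is the shadow of $E$ on $\mathbf t^\perp$.

We call $E$ *adapted* to $\mathcal T$ if $A$ can be normalized to equal one on $\mathcal T$. We always use this normalization, so that $b_E$ is a ghost. For a dual-axis scheme the adapted forms are
$$A=x^2+y^2+z^2+2\gamma xy,\qquad |\gamma|<1. \tag{4}$$
These describe the ellipsoids with circular $x$- and $y$-sections. Balls correspond to $\gamma=\gamma_0:=\mathbf e_1\cdot\mathbf e_2$.

Bubbles do not belong to $L^2$. They belong to the weak space $L^{2,\infty}$, defined by $\sup_{\lambda>0}\lambda^2|\{|h|>\lambda\}|<\infty$.

**Example 3.1.** Let $\rho(y)\ge0$ be any bounded measurable function of compact support. The function equal to $\pi^{-1}(\rho(y)^2-x^2-z^2)^{-1/2}$ where the radicand is positive, and zero elsewhere, is a ghost in $L^{2,\infty}$ for $\mathcal T_1$. The ambiguity of single-axis tilting thus contains an arbitrary function.

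On a single-axis scheme, let $\mathbf t'$ be the unit tangent to the arc at $\mathbf t$. Let $V(\mathbf t)\in[0,\infty]$ be the total variation of the distributional derivative of $h_{\mathbf t}$ in the direction $\mathbf t'$. A ghost has *finite variation* if $V(\mathbf t)<\infty$ for almost every $\mathbf t$ on each arc of the scheme.

**Proposition 3.2.** *Let $h$ be a ghost for a single-axis scheme of length at most $\pi$. If $|\{|h|>\lambda\}|\le M\lambda^{-2}$ for all large $\lambda$, then $\int V(\mathbf t)\,d\mathbf t\le16\pi^2M$.*

The proof is given in Appendix A. Every ghost in $L^{2,\infty}$ therefore has finite variation. For a ghost in $L^2$ we may take $M$ arbitrarily small, so it vanishes.

The next lemma shows that bubbles cannot hide one another.

**Lemma 3.3.** *Countably many distinct ellipsoids $E_\nu$ have distinct shadows $S_\nu$ for all but countably many $\mathbf t$. For such $\mathbf t$, consider a family of parallel lines in $\mathbf t^\perp$, almost all of which meet only finitely many shadows. Along almost every line of the family, a sum $\sum\alpha_\nu\mathbb 1_{S_\nu}$ jumps by $\pm\alpha_\nu$ at each crossing of $\partial S_\nu$. The finiteness condition holds whenever $\sum\operatorname{diam}E_\nu<\infty$.*

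*Proof.* An ellipsoid has support function $\mathbf c\cdot\xi+\sqrt{B(\xi)}$ with $B$ quadratic. Two shadows agree only if $\mathbf c-\mathbf c'$ is a multiple of $\mathbf t$ and $B-B'$ vanishes on $\mathbf t^\perp$. For distinct ellipsoids this leaves finitely many $\mathbf t$. Distinct ellipses have finitely many common points, so almost every line crosses the boundaries at distinct points. The last assertion is the Borel–Cantelli lemma. ∎

## 4. SECTIONS AND CAUSTICS

Let $F(s,z)$ be real, integrable and compactly supported in the plane. Denote by $N(\phi,p)$ its integral over the line
$$\ell(\phi,p):\quad s\cos\phi-z\sin\phi=p,$$
and put $\zeta=\tan(\phi/2)$. A step function will always have finitely many steps.

**Proposition 4.1.** *Suppose that, for uncountably many $\phi$, $N(\phi,\cdot)$ agrees a.e. with an integer-valued step function. Then, for every $\phi$ and a.e. $p$,*
$$N(\phi,p)=\sum_j m_j\mathbb 1_{\{p>p_j(\phi)\}}. \tag{5}$$
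*Here the sum is finite, the $m_j$ are nonzero integers, and the $p_j:\mathbb R\to\mathbb R$ are distinct real-analytic functions, algebraic over $\mathbb R(\zeta)$. The set of pairs $(p_j,m_j)$ is unique and is invariant under*
$$(p,m)\mapsto(-p(\cdot+\pi),-m). \tag{6}$$
*No $p_j$ satisfies $p_j+p_j''\equiv0$.*

We call $p_j$ a *branch* and $m_j$ its *weight*. A branch is *circular* if it has the form $s_0\cos\phi-z_0\sin\phi\mp\rho$ with $\rho>0$. By (6), circular branches occur in pairs with weights $\pm m$. Such a pair contributes to (5) the projections of $m$ times a planar bubble.

The lines $\ell(\phi,p_j(\phi))$ envelop the curve
$$\Gamma_j=p_j(\cos\phi,-\sin\phi)-p_j'(\sin\phi,\cos\phi),\qquad
\Gamma_j'=-(p_j+p_j'')(\sin\phi,\cos\phi). \tag{7}$$
The union $K$ of these curves is the *caustic*. By (6), it is traced out as $\phi$ runs through any closed interval of length $\pi$.

The line $\ell(\phi,p_j(\phi))$ meets the vertical line with abscissa $s$ at the height
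$$Z_j(\zeta;s)=\frac s2(\zeta^{-1}-\zeta)-\frac{p_j}2(\zeta^{-1}+\zeta). \tag{8}$$
If $s\ne p_j(0)$ for all $j$, define a locally finite signed measure $\beta_s$ by
$$\int\psi\,d\beta_s=\sum_jm_j\int_{-1}^1\psi(Z_j(\zeta;s))\frac{d\zeta}\zeta. \tag{9}$$
We call such an $s$ *regular* if every point $(s,z_0)\in K$ satisfies the following conditions:

- it equals $\Gamma_j(\phi_0)$ for exactly one pair $(j,\phi_0)$ with $|\phi_0|\le\pi/2$;
- for this pair, $(p_j+p_j'')(\phi_0)\ne0$;
- $z_0$ differs from all the heights $Z_i(\pm1;s)$, which do not depend on $s$.

Let $H$ be the Hilbert transform in $z$.

**Proposition 4.2.** *Under the assumption of Proposition 4.1 the following hold.*

*(i) All but finitely many $s$ are regular.*

*(ii) For almost every $s$, $\beta_s=2\pi H[F(s,\cdot)]$ as distributions.*

*(iii) For regular $s$, the measure $\beta_s$ has a density that is locally bounded away from $K$. If $(s,z_0)=\Gamma_j(\phi_0)$ with $|\phi_0|\le\pi/2$, then for $z$ on one side of $z_0$ the equation $Z_j=z$ has two real solutions $\zeta_\pm(z)$ near $\tan(\phi_0/2)$. Near $z_0$ the density is an analytic function plus, on that side only, the term*
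$$\pm m_j\frac d{dz}\log\frac{\zeta_+(z)}{\zeta_-(z)}. \tag{10}$$
*The modulus of this term is asymptotic to a positive multiple of $|z-z_0|^{-1/2}$.*

Both propositions are proved in Appendix B. The first uses Markov's exponential transform [11]. Part (ii) of the second is the differentiated backprojection formula [8, 12].

## 5. COMMON LINES IN REAL SPACE

Throughout this section, $h$ is a ghost of finite variation for a dual-axis scheme.

Up to a constant factor, $V(\mathbf t)$ is the integral, over the sections containing $\mathbf t$, of the variation of their projections. An integer-valued function of finite variation is a step function. By Fubini's theorem, Section 4 therefore applies to almost every $y$-section, with $s=x$, and to almost every $x$-section, with $s=y$. Quantities belonging to $x$-sections carry a tilde.

Call $(x,y)$ *good* if the vertical line through it is regular and satisfies Proposition 4.2(ii) in both sections containing it.

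**Proposition 5.1.** *Almost every $(x,y)$ is good. The two caustics meet a good vertical line in the same points, and on one side of each such point*
$$m\,d\log(\zeta_+/\zeta_-)=\pm\tilde m\,d\log(\tilde\zeta_+/\tilde\zeta_-), \tag{11}$$
*where $m,\tilde m$ are the weights of the branches concerned.*

*Proof.* An injective Borel map between standard Borel spaces has a Borel inverse on its image, and projections of Borel sets are Lebesgue measurable [10]. By the uniqueness in (5), the weighted branches thus depend in a Borel way on the section, and the set of good points is measurable. It has full measure by Proposition 4.2 and Fubini's theorem.

On a good line $\beta=\tilde\beta$, because both are $2\pi$ times the Hilbert transform of the same restriction of $h$. The points at which the density is unbounded therefore agree, as do the sides on which it is unbounded. The analytic parts agree on the opposite side, hence on both sides. Subtracting them gives (11). ∎

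The first consequence is that an analytic family of branches cannot stop.

**Proposition 5.2.** *Let $J$ be an open interval and let $p(\phi,y)$ be real-analytic near $\{0\}\times J$. Assume that $p+\partial_\phi^2p$ does not vanish identically in $\phi$ for any $y\in J$. Then the set of $y\in J$ for which $p(\cdot,y)$ is the germ of a branch of the $y$-section is either null or of full measure in $J$.*

The proof is given in Appendix C.

The second consequence controls the dependence of the branches on $y$, which so far is merely measurable. We write $\operatorname{CT}$ for the constant term of a Laurent series at $\zeta=0$. A set is *non-null* if it has positive outer measure.

**Proposition 5.3.** *For each $y$ in a non-null set $Y$, choose any branch of the $y$-section. With $Z$ given by (8), put*
$$w_n(x,y)=\operatorname{CT}Z(\zeta;x)^n,\qquad n\ge0. \tag{12}$$
*There are a non-null set $Y'\subseteq Y$ and real polynomials $W_n(x,y)$, of degree at most $n$ in each variable, such that $w_n=W_n$ on $\mathbb R\times Y'$ for all $n$. Moreover, $W_1$ is constant and $W_2+\frac12(x^2+y^2)$ has degree at most one in each variable.*

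The proof is given in Appendix D.

## 6. DUAL-AXIS TILTING

**Theorem 6.1.** *Let $\mathcal T$ be a dual-axis scheme and let $h\in O$. Then $h$ is a ghost of finite variation if and only if*
$$h=\sum_\nu m_\nu b_{E_\nu},\qquad \sum_\nu|m_\nu|\operatorname{diam}E_\nu<\infty, \tag{13}$$
*where the $E_\nu$ are at most countably many distinct adapted ellipsoids and the $m_\nu$ are nonzero integers. The series converges absolutely in $L^1$ and is unique up to order.*

The proof is given in Appendix E. Together with Proposition 3.2, the theorem gives the following.

**Corollary 6.2.** *Two objects $f,g\in O\cap L^{2,\infty}$ have the same exit waves on a dual-axis scheme if and only if $\kappa(g-f)/2\pi$ has the form (13).*

In particular, the ambiguity depends on the two axes and not on the tilt ranges.

We also obtain a uniqueness criterion for singular objects. Let $\Sigma(f)$ be the set of points having no neighborhood on which $f$ is square integrable.

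**Corollary 6.3.** *Let $f,g\in O\cap L^{2,\infty}$ have the same exit waves on a dual-axis scheme. Then $f=g$ unless $\Sigma(f)\cup\Sigma(g)$ contains the entire boundary of an adapted ellipsoid.*

*Proof.* Suppose that $E$ occurs in (13) and that $h$ is square integrable near some point of $\partial E$. Then some good vertical line meets $\partial E$ at a caustic point near which the restriction of $h$ is square integrable. The Hilbert transform of this restriction is also square integrable near that point, contrary to Proposition 4.2(iii). Hence $\partial E\subseteq\Sigma(h)\subseteq\Sigma(f)\cup\Sigma(g)$. ∎

## 7. A THIRD TILT SERIES

**Corollary 7.1.** *Let $\mathcal T$ contain a dual-axis scheme and an arc of positive length on a third circle, great or small. The ghosts for $\mathcal T$ having finite variation on the first two arcs are exactly the series (13) in $O$ in which every $E_\nu$ is a ball. They are ghosts for the whole sphere of directions.*

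*Proof.* Write such a ghost as (13). By (3) and Lemma 3.3, $m_\nu A_\nu(\mathbf t)^{-1/2}$ is an integer for all but countably many $\mathbf t$ on the third arc. By continuity,
$$A_\nu(\mathbf t)=1+2(\gamma_\nu-\gamma_0)xy$$
is constant on that arc, where $x,y$ are the coordinates of $\mathbf t$. It suffices to show that $xy$ is not constant there.

On a third great circle, $xy$ is analytic, has zeros, and is not identically zero. On a small circle, a quadratic form that is constant along an arc is a linear combination of $|\mathbf t|^2$ and the equation of the circular cone, so it has a repeated eigenvalue. But $xy$ has one positive, one zero and one negative eigenvalue.

Thus $\gamma_\nu=\gamma_0$. The remaining assertions follow from (3) and Theorem 6.1. ∎

Consequently, if two objects in $O\cap L^{2,\infty}$ have the same exit waves on three such arcs, however short, they have the same exit waves in every direction.

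## 8. CONCLUSIONS AND DISCUSSION

For compactly supported objects in weak $L^2$, the unwrapping ambiguity changes with the number of tilt axes as follows:

- with one axis it contains an arbitrary function (Example 3.1);
- with two axes it consists of sums of adapted ellipsoidal bubbles;
- with three or more axes it consists of sums of spherical bubbles.

Neither standing assumption can simply be dropped. Without compact support, the cylinder obtained by putting $\gamma=1$ in (2) and (4) has integer projections on both arcs.

For the integrability assumption, take concentric balls $B_k\subset B_k'$ with radii in $[1,2]$ and disjoint closed shells. Make the shells so thin that $\|b_{B_k'}-b_{B_k}\|_{L^{2-1/k}}\le2^{-k}$. Then $\sum_k(b_{B_k'}-b_{B_k})$ is a ghost for all directions and lies in every $L^p$ with $1\le p<2$. It has infinite variation, so it is not of the form (13).

We do not know whether every integrable dual-axis ghost is an $L^1$ limit of finite integer sums of adapted bubbles. Nor have we classified the ghosts for the other two schemes of [5], a conical tilting alone and a conical tilting with one single-axis tilting. Our method needs two families of planes. By (3), the first of these schemes admits at least the bubbles of all spheroids whose axis is parallel to that of the cone.

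## APPENDIX A. PROOF OF PROPOSITION 3.2

The argument is a logarithmic version of the fact that integer-valued $H^{1/2}$ functions are constant [4].

Write $D_\delta v_{\mathbf t}=v_{\mathbf t}(\cdot+\delta\mathbf t')-v_{\mathbf t}$. We have $\int_0^\infty|e^{i\delta a}-1|^2\delta^{-2}d\delta=\pi|a|$. For $v\in O\cap L^2$, the Fourier slice theorem and cylindrical coordinates about the tilt axis give
$$\int d\mathbf t\int_0^\infty\|D_\delta v_{\mathbf t}\|_2^2\frac{d\delta}{\delta^2}
=\frac1{4\pi}\int d\mathbf t\int_{\mathbf t^\perp}|\hat v(\xi)|^2|\xi\cdot\mathbf t'|\,d\xi\le2\pi^2\|v\|_2^2 .$$

Take $v=h\mathbb 1_{\{|h|\le\lambda\}}$. As $\lambda\to\infty$,
$$\|v\|_2^2\le2M\log\lambda+\mathcal O(1),\qquad \|h-v\|_1\le2M/\lambda.$$
An integer $k=a+b$ satisfies $|k|\le4|a|^2+2|b|$. Applying this to $D_\delta h_{\mathbf t}=D_\delta v_{\mathbf t}+D_\delta(h-v)_{\mathbf t}$, we obtain
$$\int_{1/\lambda}^1\left(\frac1\delta\int\|D_\delta h_{\mathbf t}\|_1\,d\mathbf t\right)\frac{d\delta}\delta\le16\pi^2M\log\lambda+\mathcal O(1).$$
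The expression in parentheses therefore has lower limit at most $16\pi^2M$ as $\delta\to0$. Since $V(\mathbf t)\le\liminf_{\delta\to0}\delta^{-1}\|D_\delta h_{\mathbf t}\|_1$, Fatou's lemma completes the proof.

## APPENDIX B. PROOFS OF PROPOSITIONS 4.1 AND 4.2

*Proof of Proposition 4.1.* Let $F$ vanish outside the disc of radius $R$ about the origin. The function
$$G(\omega,\phi)=\exp\int\frac{N(\phi,p)}{\omega-p}\,dp=1+\sum_{k\ge1}G_k(\phi)\omega^{-k}$$
is holomorphic and nonzero for $\omega\notin[-R,R]$. Each $G_k$ is a trigonometric polynomial, because
$$\int p^kN(\phi,p)\,dp=\iint(s\cos\phi-z\sin\phi)^kF(s,z)\,ds\,dz.$$
If $N(\phi,\cdot)$ is a step function with integer jumps $m_j$ at $p_j$, then $G=\prod(\omega-p_j)^{m_j}$.

Kronecker's theorem says that a series $\sum G_k\omega^{-k}$ over a field is rational exactly when its Hankel matrix $(G_{i+j-1})$ has finite rank [7]. One bound on the rank holds for uncountably many $\phi$, so all larger minors vanish identically. Over the field $\mathbb R(\zeta)$ we obtain
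$$G=\prod_\alpha P_\alpha(\omega)^{m_\alpha}, \tag{14}$$
with finitely many distinct monic irreducible polynomials $P_\alpha$ and nonzero integers $m_\alpha$.

Except at finitely many $\phi$ modulo $2\pi$, these polynomials specialize to coprime polynomials with simple roots. The roots are zeros or poles of $G$, so they lie in $[-R,R]$. The coefficients are therefore bounded and extend analytically to all real $\phi$. The roots remain real by continuity.

Rellich's theorem states that a monic polynomial with real-analytic coefficients on an interval, and only real roots, has a real-analytic enumeration of its roots [14]. This gives the $p_j$. Uniqueness of the Cauchy transform gives (5) off the exceptional angles, and continuity in $\phi$ in the sense of distributions gives it everywhere.

The jumps of $N$ determine the pairs $(p_j,m_j)$. The identities $N(\phi+\pi,-p)=N(\phi,p)$ and $\sum m_j=0$ then imply (6). A solution of $p+p''=0$ satisfies $-p(\cdot+\pi)=p$, so its weight would equal its own negative. ∎

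*Proof of Proposition 4.2.* (i) By (7), both coordinates of each $\Gamma_j$ are nonconstant analytic functions. Each condition other than uniqueness of the representation therefore excludes only finitely many $s$.

The curves are semialgebraic in $\zeta$. Infinitely many points with two representations would thus produce a common arc. Comparing tangent lines along that arc shows that both the angles and the branches coincide, a contradiction.

(ii) Let $\Psi(s,z)=\chi(s)\psi(z)$ with $\chi,\psi\in C_c^\infty(\mathbb R)$, and let $\mathcal R\Psi(\phi,p)$ be its integral over $\ell(\phi,p)$. Put $\mathbf n=(\cos\phi,-\sin\phi)$. The Fourier slice theorem and polar coordinates give
$$\int_{-\pi/2}^{\pi/2}\operatorname{sgn}\phi\;\partial_p\mathcal R\Psi(\phi,\mathbf q\cdot\mathbf n)\,d\phi
=\frac1{2\pi}\int(-i\operatorname{sgn}\xi_z)\hat\Psi(\xi)e^{i\mathbf q\cdot\xi}d\xi=2\pi H\Psi(\mathbf q).$$
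Multiply by $F(\mathbf q)$, integrate, and use (5):
$$\sum_jm_j\int_{-\pi/2}^{\pi/2}\operatorname{sgn}\phi\;\mathcal R\Psi(\phi,p_j(\phi))\,d\phi=-2\pi\iint F\,H\Psi .$$
Arc length on $\ell(\phi,p)$ is $ds/|\sin\phi|$, and $d\phi/\sin\phi=d\zeta/\zeta$. The left side is therefore the absolutely convergent integral $\int\chi(s)\left(\int\psi\,d\beta_s\right)ds$. Varying $\chi$, and letting $\psi$ run through a countable dense family, proves (ii).

(iii) The density of (9) is
$$\sum_jm_j\sum_{\zeta\in[-1,1]:\,Z_j(\zeta)=z}\frac1{\zeta\,|\partial_\zeta Z_j|}.$$
The number of terms is bounded, and $|Z_j|\to\infty$ as $\zeta\to0$. Moreover,
$$\partial_\phi Z_j=-\frac{s\sin\phi+Z_j\cos\phi+p_j'}{\sin\phi}.$$
This vanishes exactly when $(s,Z_j)=\Gamma_j(\phi)$, and then $\partial_\phi^2Z_j=-(p_j+p_j'')/\sin\phi$.

The density is thus locally bounded off $K$. Over a caustic point on a regular line there is exactly one critical point. It is nondegenerate and contributes (10). All other preimages are interior and noncritical, so their contribution is analytic. ∎

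## APPENDIX C. PROOF OF PROPOSITION 5.2

We begin with a fact about one section.

**Lemma C.1.** *Let $\Phi$ be real-analytic on an open interval. If its graph has uncountably many points in $K$, then the graph lies in $K$, and its tangent lines are lines $\ell(\phi,p_j(\phi))$ of a single branch.*

*Proof.* Some $\Gamma_j(\phi)$ lies on the graph for uncountably many $\phi\in(0,\pi)$, hence for an interval of $\phi$ by analyticity. Set $\phi(s)=\operatorname{arccot}\Phi'(s)\in(0,\pi)$. By (7) this function is nonconstant, and
$$s\cos\phi(s)-\Phi(s)\sin\phi(s)=p_j(\phi(s))$$
on a subinterval. Both sides are analytic, so the identity holds throughout. Differentiation gives $(s,\Phi(s))=\Gamma_j(\phi(s))$ wherever $\phi'(s)\ne0$, and then everywhere by continuity. ∎

Fix $y_0\in J$ and choose a small $\phi_0>0$ with $(p+\partial_\phi^2p)(\phi_0,y_0)\ne0$. By (7), the envelopes for $(\phi,y)$ near $(\phi_0,y_0)$ form an analytic graph $z=\Phi(x,y)$ over an open rectangle $I_1\times I_2$, with $y_0\in I_2$. By Lemma C.1 and analyticity, $p(\cdot,y)$ is the germ of a branch exactly when the graph of $\Phi(\cdot,y)$ lies in the caustic of the $y$-section.

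Suppose this happens for a non-null set of $y\in I_2$. By Proposition 5.1, for almost every $x\in I_1$ the graph of $\Phi(x,\cdot)$ has uncountably many points in the caustic of the $x$-section. By Lemma C.1 it lies entirely in that caustic. Repeating the argument with $x$ and $y$ interchanged gives the original property for almost every $y\in I_2$.

Near each point of $J$, the set in question is thus null or of full measure. The proposition follows because $J$ is connected.

## APPENDIX D. PROOF OF PROPOSITION 5.3

For the branch $p$ chosen at $y$, put $a=p(0)$ and $u=x-a$. Formula (8) takes the form
$$Z=d+\frac u2(\zeta^{-1}-\zeta)+c(\zeta),\qquad c(\zeta)=\sum_{k\ge1}c_k\zeta^k, \tag{15}$$
where $a,d,c_k$ depend only on $y$ and
$$p=a\cos\phi-(d+c(\zeta))\sin\phi. \tag{16}$$
By the last assertion of Proposition 4.1, $c\not\equiv0$.

**Step 1: local monodromy.** Fix $y$ and let $k$ be the order of $c$ at zero. Choose $\delta\in(0,1)$ so that $c$ is holomorphic near $|\zeta|\le\delta$ and has no other zero there. Then choose $\rho>0$ sufficiently small. Multiplied by $\zeta$, the equation $Z=z$ becomes
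$$\zeta\big(c(\zeta)-(z-d)\big)+\frac u2(1-\zeta^2)=0.$$
For small $u\ne0$ and $|z-d|\le\rho$, Rouché's theorem gives exactly $k+1$ roots in $|\zeta|<\delta$. None of them is zero.

On the circle $|z-d|=\rho$ the roots are simple perturbations of those for $u=0$. One of them is
$$\zeta_0=\frac u{2(z-d)}(1+o(1)).$$
It is single-valued along the circle and has winding number $-1$ about zero. The others, $\zeta_1,\dots,\zeta_k$, are permuted cyclically, and over $k$ turns each has winding number $+1$.

The monodromy group over the disc, with its branch points removed, cannot fix $\zeta_0$. Otherwise $\zeta_0$ would extend holomorphically to the disc, contradicting its negative winding number. The group contains a $k$-cycle fixing $\zeta_0$, so it is transitive, and indeed doubly transitive.

As $\phi\downarrow0$, the caustic point $\Gamma(\phi)$ tends to $(a,d)$ with nonconstant abscissa. Hence there is an open interval of $x$ for which the preceding description holds and the vertical line meets the caustic at a point with $|z_0-d|<\rho$ and parameter $0<\zeta<\delta$. Passing to a non-null subset of $Y$, we may assume that all these intervals contain one interval $I$ with rational endpoints.

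**Step 2: residues are periods.** Let $(x,y)\in I\times Y$ be good. At the caustic point just found, the functions $\zeta_\pm$ in (11) are two of the $k+1$ roots. By double transitivity, we can continue them along a path in the disc to $\zeta_0,\zeta_1$.

Let $X_x$ be the complex curve $\prod_\alpha\tilde P_\alpha(p)=0$ in the variables $(\zeta,p)$, given by (14) for the $x$-section. Remove its singular points and the points over $\zeta=0$ or over poles of the coefficients. This curve depends only on $x$, and its homology is finitely generated.

The right side of (11) is formed from two local inverses of the rational function
$$\tilde Z_y=\frac y2(\zeta^{-1}-\zeta)-\frac p2(\zeta^{-1}+\zeta)$$
on $X_x$. These inverses are algebraic. After a small deformation of the path and the circle to avoid finitely many points, they can be continued along both.

Now go around the circle $q$ times, where $q>0$ is a multiple of $k$ such that both inverses return to their initial values. Multiply the continued identity (11) by $z^n$ and integrate. By the winding numbers in Step 1, the left side gives
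$$-2\pi i\,mq(1+1/k)\,w_n(x,y).$$
The factor in front of $w_n$ is nonzero. The right side gives the integral of $\tilde Z_y^n\,d\zeta/\zeta$ over an integer cycle independent of $n$. Hence there is $\sigma\in H_1(X_x;\mathbb Q)$ such that, for all $n$,
$$w_n(x,y)=\Pi_n^\sigma(y),\qquad \Pi_n^\sigma(\eta):=\frac1{2\pi i}\int_\sigma\tilde Z_\eta^n\frac{d\zeta}\zeta. \tag{17}$$

For fixed $x$ there are only countably many $\sigma$. Each $\Pi_n^\sigma$ is a polynomial of degree at most $n$, and (17) forces $\Pi_0^\sigma=1$. Since $\zeta^{j-1}d\zeta$ is exact for $j\ne0$, the coefficient of $\eta^n$ in $\Pi_n^\sigma$ is
$$\operatorname{CT}\left(\frac{\zeta^{-1}-\zeta}2\right)^n. \tag{18}$$
This equals $0$ for $n=1$ and $-1/2$ for $n=2$.

**Step 3: interpolation.** Call $x\in I$ *admissible* if $(x,y)$ is good for almost every $y$. Almost every $x\in I$ is admissible.

Each $w_n$ is a polynomial in $x$ of degree at most $n$. Apply Lagrange interpolation at $n+1$ admissible nodes and use (17). This gives a countable set $\mathcal W_n$ of polynomials of degree at most $n$ in each variable. After removal of a null set from $Y$, every $w_n(\cdot,y)$ equals $W(\cdot,y)$ for some $W\in\mathcal W_n$.

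Choose an admissible $x_*$ such that, for every $n$, distinct members of $\mathcal W_n$ have distinct restrictions to $x=x_*$. This excludes only countably many values. At $x_*$, a single $\sigma$ satisfies (17) for all $y$ in a non-null set $Y'$. Remove from $Y'$ the countably many zeros of the nonzero polynomials
$$W(x_*,\cdot)-\Pi_n^\sigma,\qquad W\in\mathcal W_n,\quad n\ge0.$$
For $y\in Y'$, the polynomial $W$ representing $w_n(\cdot,y)$ must now satisfy $W(x_*,\cdot)=\Pi_n^\sigma$. There is only one such member of $\mathcal W_n$, and we call it $W_n$. It is real because its values on $\mathbb R\times Y'$ are real.

For each admissible $x$, $W_n(x,\cdot)$ agrees with one of the polynomials in (17) at infinitely many points, hence identically. Its coefficient of $y^n$ is therefore (18). By (15), its coefficient of $x^n$ is also (18). The assertions about $W_1$ and $W_2$ follow.

## APPENDIX E. PROOF OF THEOREM 6.1

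Suppose first that (13) holds. By (3), $\|b_E\|_1$ is the area of a shadow of $E$, which is at most $(\operatorname{diam}E)^2$. So the series converges absolutely in $L^1$. Its projections on $\mathcal T$ are integer-valued, and $V\le2\sum|m_\nu|\operatorname{diam}E_\nu$. Uniqueness follows by applying Lemma 3.3 to the difference of two representations.

Conversely, let $h$ be a ghost of finite variation. For an ellipsoid $E$, let $J_E$ be its open range of $y$. Call an adapted ellipsoid *present* if, for almost every $y\in J_E$, its section is the disc of a pair of circular branches of the $y$-section of $h$.

**Step 1: in almost every $y$-section, every branch comes from a present ellipsoid.** Suppose not. Choose a branch violating the assertion for each $y$ in a non-null set, and apply Proposition 5.3.

In (15), $d=w_1$ is constant on $Y'$, so we translate $z$ to make $d=0$. By the binomial formula this preserves the stated properties of the $W_n$. Put $Q=-2W_2$. Then
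$$Q=x^2+y^2+2\gamma xy+\text{affine terms},\qquad Q(x,y)=u(u-2c_1)\quad\text{for }y\in Y', \tag{19}$$
for some real $\gamma$. In particular, $Q(a(y),y)=0$ on $Y'$.

*Case 1: $Q$ is irreducible over $\mathbb C$.* If $c(\zeta)$ is replaced by $c_1\zeta$, the constant terms (12) become the polynomials
$$W_n^0=\binom n{n/2}(-Q/4)^{n/2}\quad(n\text{ even}),\qquad W_n^0=0\quad(n\text{ odd}).$$
Suppose that, at some $y\in Y'$, $k$ is the least index at least two with $c_k\ne0$. Expanding (15) gives, at this $y$,
$$W_{k+1}-W_{k+1}^0=(k+1)c_k(u/2)^k. \tag{20}$$

If the same $k$ occurs for infinitely many $y$, the left side vanishes at infinitely many points of the conic $Q=0$. It is then divisible by $Q$. By (20), $Q(\cdot,y)$ has a double root for all these $y$. Its discriminant in $x$ vanishes identically, so $Q$ is a square, a contradiction.

Thus $c(\zeta)=c_1\zeta$, with $c_1\ne0$, for all but countably many $y\in Y'$. Write
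$$Q=(x-x_0(y))^2-\Delta(y),$$
where $x_0$ is affine and $\Delta$ has degree at most two, with $y^2$-coefficient $\gamma^2-1$. By (16) and (19), the chosen branch is
$$p=x_0(y)\cos\phi\pm\sqrt{\Delta(y)}.$$

One choice of sign occurs on a non-null subset of one component $J$ of $\{\Delta>0\}$. By Proposition 5.2, it gives a branch for almost every $y\in J$. Since $h$ has compact support, $J$ is bounded. This forces $\gamma^2<1$ and $J=\{\Delta>0\}$. Hence $\{z^2+Q<0\}$ is a present ellipsoid, contrary to the choice of the branches.

*Case 2: $Q$ is a product of two linear factors.* One factor vanishes at $(a(y),y)$ for a non-null set of $y$, and we restrict $Y'$ to this set. Both factors involve both variables, because $Q$ contains $x^2$ and $y^2$. Thus $a(y)$ agrees on $Y'$ with a nonconstant real affine function, which we also denote by $a$.

The coefficient of $u^k$ in $w_{k+1}$ is
$$(k+1)\operatorname{CT}\left[\left(\frac{\zeta^{-1}-\zeta}2\right)^kc(\zeta)\right]=(k+1)2^{-k}(c_k-kc_{k-2}+\cdots),$$
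where $c_j=0$ for $j\le0$. Substitute $x=a(y)+u$ in $W_{k+1}$. By induction, $c_k$ agrees on $Y'$ with a real polynomial $c_k(y)$ of degree at most $2k+2$.

The series $c(\zeta,y)=\sum c_k(y)\zeta^k$ converges near zero for each $y\in Y'$. For some $B$, the closed set on which $|c_k(y)|\le B^k$ for all $k$ therefore contains a compact set $L$ of positive measure. For such $L$ and any compact $D\subset\mathbb C$, the Bernstein–Walsh inequality [13] provides a constant $C$ with
$$\sup_D|P|\le C^{\deg P}\sup_L|P|$$
for every polynomial $P$. It follows that $c(\zeta,y)$, and with it (16), is real-analytic near $\{0\}\times\mathbb R$.

Let $c_k$ be the first of these polynomials that is not identically zero. Then
$$W_{k+1}=\text{const}\cdot u^{k+1}+(k+1)c_k(y)(u/2)^k.$$
The left side has degree at most $k+1$ in $y$, while $u=x-a(y)$ has degree exactly one. Hence $\deg c_k\le1$.

Consequently $c(\cdot,y)$ vanishes identically for at most one $y$. By (16), the same holds for $p+\partial_\phi^2p$. Proposition 5.2 now gives a branch for almost every $y$ in a half-line, contradicting compact support. This completes Step 1.

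**Step 2: the weights are constant.** Let $E$ be present, and let $m_E(y)$ be the multiple of the planar bubble given by its pair of branches. Apply Proposition 5.1 and Lemma C.1 to the upper half of $\partial E$. They show that almost every nonempty $x$-section of $E$ also carries a pair of branches, with some multiple $\tilde m_E(x)$.

Write $E=\{(z-d)^2+Q<0\}$ and take a good $(x,y)$ with $Q<0$ at which both pairs exist. A circular branch has the form (15) with $c=c_1\zeta$, so that
$$|\zeta\,\partial_\zeta Z|=\sqrt{(Z-d)^2+Q}.$$
A point above $E$ lies on two tangents to the circle. For each, the weight times $\operatorname{sgn}\zeta$ equals $m_E(y)$. The pair in the $y$-section thus contributes the density
$$\frac{2m_E(y)}{\sqrt{(z-d)^2+Q}}$$
above $E$. The pair in the $x$-section contributes the same expression with $\tilde m_E(x)$.

All other contributions are bounded near the upper crossing point. Therefore $m_E(y)=\tilde m_E(x)$ almost everywhere on the connected open set $\{Q<0\}$. Both functions are almost everywhere equal to one nonzero integer $m_E$.

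**Step 3: summation.** Distinct ellipsoids have only finitely many nonempty $y$-sections in common. Since almost every section of $h$ has finitely many branches, only finitely many present $E$ can have $J_E$ containing a given interval. Using intervals with rational endpoints, we see that there are at most countably many present ellipsoids.

In almost every $y$-section, $\sum m_Eb_E$ is a finite sum. By Steps 1 and 2 it has the same projections as the section of $h$. Hence $h=\sum m_Eb_E$ almost everywhere.

Finally, choose $\mathbf t\in\mathcal T_1$ such that $V(\mathbf t)<\infty$ and all the shadows are distinct. Lemma 3.3 gives
$$V(\mathbf t)=2\,|\mathbf e_1\times\mathbf e_2|\sum_E|m_E|\,|J_E|.$$
By (4), the ranges of $x$, $y$ and $z$ on $E$ have lengths $|J_E|$, $|J_E|$ and $\sqrt{1-\gamma^2}\,|J_E|$, respectively. Thus $\operatorname{diam}E\le3|J_E|$, and (13) follows. ∎
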